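# Spontaneously unequal hidden units in unsupervised learning of weakly correlated features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hidden units of a restricted Boltzmann machine are interchangeable, and in the minimal teacher–student model with two units every phase reported so far has them learning equally well. We ask whether this must be so. We consider binary weights, a uniform prior, and a student with the teacher's inverse temperature $\beta$ and the same fixed number of hidden units. The input dimension tends to infinity first. The correlation $q$ between the teacher's features then tends to zero, with the data density within $O(q)$ of $\beta^{-4}$. In this limit we prove, without assuming replica symmetry, that the student's overlaps with the teacher are given by the maximizers of an explicit polynomial on the orthogonal group. For two units this gives the phase diagram in closed form. It contains a new phase, in which one unit learns more than the other although the teacher is symmetric, if and only if $\beta^2<(\sqrt{41}-6)/5$. With more units and suitable correlations, unequal learning occurs at every temperature, and for $\beta^2<1/2$ a single unit can take the first concept for itself.

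## 1. Introduction

A restricted Boltzmann machine (RBM) stores the features of unlabeled data in the receptive fields of its hidden units. In the teacher–student setting, one RBM generates the data and a second one samples its weights from the Bayesian posterior. With one hidden unit, learning starts when the number of samples per input neuron reaches $\beta^{-4}$ [2].

Hou, Wong and Huang [1] introduced the minimal model with a permutation symmetry. It has two hidden units, and the teacher's receptive fields have correlation $q$. Their replica-symmetric theory gives three transitions. The student first learns what the two fields have in common, by spontaneous symmetry breaking (SSB). Its two units then separate (PSB$_s$), and finally it tells the teacher's fields apart (PSB$_t$). The first threshold was computed analytically and the other two numerically. In all three ordered phases, the student's units match the teacher equally well. Later replica calculations treated a student who knows $q$ [3] and any finite number of units [4]. The latter work finds solutions with unequal overlaps when the student has more units than the teacher.

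The uniform prior is not the teacher's prior, so the posterior is a non-convex vector spin glass without Nishimori symmetry. Rigorous results exist for maximum-likelihood training [5] and for mismatched symmetric rank-one models [6, 7]. Spherical priors lead to explicit solutions [8, 9]. A general formula for non-convex vector spin glasses was recently proved [10], in the form of an infinite-dimensional variational problem. To our knowledge, none of these results says how the learned features are divided among equivalent binary units.

Here, we ask whether equivalent hidden units share what they learn equally. We answer the question for weak correlation near the learning threshold. Up to order $q^3$, the free energy is invariant under continuous rotations that mix the student's units. We compute the term of order $q^4$ that reduces these rotations to permutations and sign changes, and we show that its maximum can treat the units unequally.

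The proof draws on several known ideas:

- comparison of Ising and spherical spins by rotation averaging [11];
- the treatment of top eigenspaces and Plefka's condition in spherical models [12, 13];
- Bolthausen's conditioning [14];
- quadratic replica coupling [15].

The main work is to make the upper and lower bounds agree to $o(q^4)$, also where the student condenses on noise. That fourth cumulants govern the competition between the modes of an RBM was observed, for the sampling problem, in [16].

## 2. Model definition and mean-field methods

### 2.1. Teacher and student

Both machines have $N$ visible and $P\ge2$ hidden units. The weights form a matrix $\xi\in\{\pm1\}^{N\times P}$ whose columns $\xi^\mu$ are the receptive fields. A sample $\sigma\in\{\pm1\}^N$ has probability

$$\Pr(\sigma|\xi)=\frac1{Z(\xi)}\prod_{\mu=1}^P\cosh\Big(\frac{\beta}{\sqrt N}\,\xi^\mu\cdot\sigma\Big).$$

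Fix a symmetric matrix $A\neq0$ with zero diagonal and eigenvalues $\lambda_1\ge\dots\ge\lambda_P$. The rows of the teacher's matrix $\xi^*$ are independent, with law $2^{-P}(1+\frac q2y^TAy)$ on $y\in\{\pm1\}^P$, for small $q>0$. Their covariance is $Q=I+qA$. The model of [1] is the case $P=2$, $A_{12}=1$.

The teacher produces $M=\lfloor\alpha N\rfloor$ independent samples, and the student is drawn from

$$\Pr(\xi|\{\sigma^a\})=\frac{2^{-NP}}{\Omega}\prod_{a=1}^M2^N\Pr(\sigma^a|\xi),$$

where $\Omega$ is the normalization. The order parameters are

$$T=\xi^T\xi^*/N,\qquad X=\xi^T\xi/N-I.$$

Row $\mu$ of $T$ records what student unit $\mu$ has learned. For a matrix $S$, we write $|S|$ for the Frobenius norm, $\|S\|_4^4=\sum S_{\mu\nu}^4$, and $S^\circ$ for the off-diagonal part.

### 2.2. Landau theory at weak correlation

We measure the data density by a variable $x$, defined through

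$$\alpha\beta^4=1+bxq,\qquad b=1+\beta^2. \tag{1}$$

Define

$$\gamma(\lambda)=\max\{0,\ x/2,\ x+\lambda\},\qquad \chi(\lambda)=\sqrt{(x+\lambda)_+(x+2\lambda)_+},\qquad \kappa=\frac{b^2+\beta^4}{1+\beta^4}.$$

For an orthogonal $P\times P$ matrix $U$, put

$$\mathsf T=U\chi(A),\qquad \mathsf G=U\gamma(A)U^T,\qquad \mathsf D=\mathsf G^2-x\mathsf G,$$

$$L(U)=\frac16\|\mathsf T\|_4^4-\frac1{12}\|\mathsf G\|_4^4+\frac\kappa4|\mathsf D^\circ|^2. \tag{2}$$

**Theorem 1.** *Fix $P$, $A$, $\beta>0$ and $x\in\mathbb R$, and let $\alpha$ be given by (1). For every $\eta>0$ there is $q_0>0$ such that, for $0<q<q_0$, the following holds with probability tending to one as $N\to\infty$. The probability is over the teacher, the data and the student. For some maximizer $U$ of $L$,*

$$|T/q-\mathsf T|+|X/q^2-b\,\mathsf D^\circ|<\eta .$$

*Moreover,*

$$\frac1N\ln\Omega=\frac{bq^3}{12}\sum_{k=1}^P\gamma(\lambda_k)^2\big(4\gamma(\lambda_k)-3x\big)+O(q^4). \tag{3}$$

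The proof is given in Appendices A–F. In it, $q\gamma(\lambda_k)$ is the weight that the student condenses on the $k$th principal component of the data. That component is informative if $x+2\lambda_k>0$. The matrix $U$ assigns the components to the student's units. The first term of (2) favors matching units to single teacher fields, while the other two favor spreading each component over the units.

## 3. Results and discussion

We first take the model of [1]. In its notation, the entries of $T$ are $T_1=T_{11}$, $\tau_2=T_{12}$, $\tau_1=T_{21}$ and $T_2=T_{22}$. Thus $T_1+\tau_2$ and $T_2+\tau_1$ measure how well each student unit has learned the part common to the teacher's fields. Put $\chi_\pm=\chi(\pm1)$ and

$$c_\beta=3(\kappa-1)=\frac{3\beta^2(2+\beta^2)}{1+\beta^4}.$$

**Theorem 2.** *Let $P=2$ and $A_{12}=1$, and take the limit of Theorem 1. If $x\le-1$, then $T/q\to0$. If $x>-1$, then, up to an exchange of the student's units,*

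$$\frac{(|T_1+\tau_2|,\ |T_2+\tau_1|)}{\sqrt2\,q}\to\chi_+(\cos\phi,\sin\phi),\qquad \frac{(|T_1-\tau_2|,\ |T_2-\tau_1|)}{\sqrt2\,q}\to\chi_-(\sin\phi,\cos\phi),$$

*where $\phi\in[0,\pi/4]$ and*

$$\cos^22\phi=\begin{cases}0,&-1<x\le0,\\[2pt] \Big(\dfrac{4x}{(x+2)^2}-c_\beta\Big)_+,&0\le x\le2,\\[6pt] \tfrac14\big(-x^4+(5-c_\beta)x^2-2\big)_+,&x\ge2.\end{cases} \tag{4}$$

*The units learn unequally ($\phi\ne\pi/4$) if and only if $\beta^2<(\sqrt{41}-6)/5$ and $x_-<x<x_+$, where*

$$x_-=2\,\frac{1-\sqrt{1-2c_\beta}}{1+\sqrt{1-2c_\beta}},\qquad x_+=\sqrt{\frac{5-c_\beta+\sqrt{(5-c_\beta)^2-8}}2}.$$

*Proof.* Up to signs, $U$ maps the eigenvectors $(1,\pm1)/\sqrt2$ of $A$ to $(\cos\phi,\sin\phi)$ and $(\sin\phi,-\cos\phi)$. Write $w=\cos^22\phi$ and $\gamma(\pm1)=\bar\gamma\pm d$. Up to terms independent of $\phi$,

$$\|\mathsf T\|_4^4=\tfrac14(\chi_+^4+\chi_-^4-6\chi_+^2\chi_-^2)\,w,$$

$$\|\mathsf G\|_4^4=(12\bar\gamma^2d^2-4d^4)w+4d^4w^2,\qquad |\mathsf D^\circ|^2=-2d^2(2\bar\gamma-x)^2w.$$

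Hence $24L=\text{const}+a_1w-8d^4w^2$, with the following values.

| range | $d$ | $\bar\gamma$ | $a_1$ |
|---|---|---|---|
| $-1<x\le0$ | $(x+1)/2$ | $(x+1)/2$ | $(x+1)^2(2x-c_\beta)$ |
| $0\le x\le2$ | $(x+2)/4$ | $(3x+2)/4$ | $\frac1{16}(x+2)^2[4x-c_\beta(x+2)^2]$ |
| $x\ge2$ | $1$ | $x$ | $4[-x^4+(5-c_\beta)x^2-2]$ |

The maximum is at $w=(a_1)_+/(16d^4)$, which is (4). This function is nondecreasing up to $x=2$ and nonincreasing afterwards, and its peak is $(\frac12-c_\beta)_+$. Finally, $c_\beta<\frac12$ is equivalent to $5\beta^4+12\beta^2<1$. ∎

The limit has singularities at $x=-1$, $0$ and $2$ for every $\beta$, that is, at

$$\alpha\beta^4=1-(1+\beta^2)q,\qquad \alpha\beta^4=1,\qquad \alpha\beta^4=1+2(1+\beta^2)q.$$

The first is the SSB threshold of [1], to first order in $q$. At the second, the free energy (3) is singular and the student starts to condense on an uninformative component. We interpret this as PSB$_s$. At the third, the overlap with the difference of the teacher's fields becomes of order $q$, which is PSB$_t$.

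For $\beta\ge\beta_*\approx0.284$ the two units learn equally throughout. This includes $\beta=1$, the value simulated in [1]. For $\beta<\beta_*$ there are two further transitions, at $x_-$ and $x_+$. Between them, one unit takes more of the common concept and the other takes more of the second component, even while that component is pure noise. The solutions listed in [1] do not describe the posterior there.

The imbalance is a finite ratio. At $\beta=0.2$ the new phase occupies $0.33<x<2.07$, and the ratio $\cot\phi$ of the two overlaps reaches $1.75$. As $\beta\to0$, the largest ratio tends to $1+\sqrt2$.

With more units, the imbalance can appear when only one concept has formed.

**Theorem 3.** *Suppose that $\lambda_1$ is simple, with unit eigenvector $f$, and that $-\lambda_1<x\le\min(0,-\lambda_2)$. In the limit of Theorem 1, $T/q$ approaches $\chi(\lambda_1)\,nf^T$, where $n$ is a random unit vector with*

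$$\sum_\mu n_\mu^4=\frac{2(x+2\lambda_1)^2\sum_\mu f_\mu^4-3\kappa\lambda_1^2}{2(x+\lambda_1)^2},\quad\text{truncated to }[1/P,1]. \tag{5}$$

*In particular, the following hold.*

*(i) For $x$ just above $-\lambda_1$, every unit has the same share $n_\mu^2=1/P$.*

*(ii) For every $\beta$ and all large $P$, there are $A$ and $x$ for which one unit has a share $n_\mu^2>0.07$.*

*(iii) If $\beta^2<1/2$, this share can be made equal to $1$.*

*Proof.* Here $\mathsf G=(x+\lambda_1)nn^T$ with $n=Uf$, and $\mathsf D=\lambda_1\mathsf G$. Put $k=\sum n_\mu^4$, which ranges over $[1/P,1]$. Then

$$\frac{12L}{(x+\lambda_1)^2}=\text{const}+\Big[2(x+2\lambda_1)^2\sum f_\mu^4-3\kappa\lambda_1^2\Big]k-(x+\lambda_1)^2k^2 .$$

This gives (5), and (i) follows because $\kappa>1$.

For the other claims, take $A_{1\mu}=\sqrt{r/(P-1)}$ and $A_{\mu\nu}=-(r-1)/(P-2)$ for distinct $\mu,\nu\ge2$. The eigenvalues are $1$, $-r$ and $(r-1)/(P-2)$, and $f_1^2=r/(r+1)$. Set $x=-\lambda_2$, and let $P\to\infty$ and then $r\to\infty$. Before truncation, the right side of (5) tends to $4-3\kappa/2$. This exceeds $0.07$ because $\kappa\le(3+\sqrt5)/2$, and it exceeds $1$ when $\beta^2<1/2$. It remains to note that $\max_\mu n_\mu^2\ge k$. ∎

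The theorems show that unequal learning holds at all sufficiently small $q>0$ for the stated parameters. The equalities and transition lines, however, are statements about the limit $q\to0$. We do not prove that they are sharp at fixed $q$, and we do not determine the overlap between two independent students.

## 4. Summary

We have solved the teacher–student RBM with binary weights and a uniform prior in the weak-correlation window around the learning threshold. First, for any fixed number of units, the overlaps are given by the maximizers of the polynomial (2). Second, for two units, all transition lines of the limit are explicit, and sufficiently noisy data produce a phase in which one unit learns more than its equivalent partner. Third, with more units and suitable correlations, unequal learning occurs at every temperature.

It remains open how far the new phase extends in $q$, and whether message passing on the posterior finds it.

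## Appendix A. Gaussian data and their spectrum

Throughout the appendices, $C$, $c>0$ and $O(\cdot)$ depend only on $P,A,\beta,x$. We let $N\to\infty$ at fixed small $q$. Estimates involving the data hold with probability tending to one, and terms that vanish as $N\to\infty$ are dropped. The symbol $o(\cdot)$ refers to $q\to0$, unless its argument is $N$.

Primes mark hidden-layer quantities, and $\mathsf E$ is a uniform average over signs. We write $\langle S,S'\rangle=\operatorname{tr}S^TS'$ and put

$$\bar\alpha=\alpha\beta^4=1+2bg,\qquad g=xq/2.$$

**Reduction to Gaussian data.** Let $W$ have columns $\sigma^a/\sqrt N$, and let $\zeta(X)=\ln\mathsf E_ye^{\beta^2y^TXy/2}$. Then $\zeta(X)=\frac{\beta^4}4|X|^2+O(|X|^3)$ and $\zeta(X)\ge c|X|^2$. Also,

$$Z(\xi)=2^N\exp\big(\beta^2P/2+\zeta(X)+O(1/N)\big).$$

Restore the hidden activities $h\in\{\pm1\}^{M\times P}$. Up to a bounded factor, a set $\mathcal S$ of students has weight

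$$\Omega(\mathcal S)=\mathsf E_{\xi,h}1_{\mathcal S}\exp\big(\beta\operatorname{tr}\xi^TWh-M\beta^2P/2-M\zeta(X)\big). \tag{A.1}$$

Given $\xi^*$, the teacher's hidden activities $h^*$ have independent rows. Their limiting law is sign-symmetric, lies within $O(q)$ of the uniform law, and has covariance $Q'=I+\beta^2qA+O(q^2)$. Given $(\xi^*,h^*)$, the $\sigma_i^a$ are independent, with mean $\tanh(\beta\xi_i^*\cdot h_a^*/\sqrt N)$.

Let $\mathcal S$ be nonempty and depend only on $\xi^*$. The $k$th derivative of $\ln\Omega(\mathcal S)$ in one $\sigma_i^a$ is $O(N^{-k/2})$ for $k\le3$. Replace these variables one at a time by Gaussians of mean $\beta\xi_i^*\cdot h_a^*/\sqrt N$ and variance $1$ (Lindeberg's method). This changes the conditional mean of $\ln\Omega(\mathcal S)$ by $O(\sqrt N)$. In both models the conditional variance is $O(N)$, by the Efron–Stein inequality.

It therefore suffices to estimate the exponential rates of (A.1) when

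$$W=W_0+\frac\beta N\,\xi^*h^{*T},$$

where $W_0$ has independent $\mathcal N(0,1/N)$ entries. Given the teacher, this law is invariant under left and right rotations that fix the columns of $\xi^*$ and $h^*$.

**Spectrum.** Take a singular value decomposition $\beta Q^{1/2}Q'^{1/2}=\sum_k\sqrt{\theta_k}f_kf_k'^T$. Then

$$\theta_k=\beta^2\big(1+b\lambda_kq+O(q^2)\big),\qquad f_k'=f_k+O(q),\qquad Af_k=\lambda_kf_k+O(q).$$

We have $W=W_0+\sum_k\sqrt{\alpha\theta_k}\,u_k^*u_k'^{*T}$, with the asymptotically orthonormal vectors $u_k^*=\xi^*Q^{-1/2}f_k/\sqrt N$ and $u_k'^*=h^*Q'^{-1/2}f_k'/\sqrt M$.

Let $s_j,u_j,u_j'$ be the ordered singular triples of $W$, completed to orthonormal bases. Put $s_e=1+\sqrt\alpha$ and

$$z(t)=\frac{(1+t)(1+\alpha t)}t=s_e^2+\frac{(\sqrt\alpha\,t-1)^2}t.$$

We use the following standard facts [17]. The bulk follows the Marchenko–Pastur law, with upper edge $s_e$. For $k\le P$, $s_k^2\to z(\theta_k)$ if $\alpha\theta_k^2>1$, and $s_k\to s_e$ otherwise. Also $s_{P+1}\to s_e$.

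Let $s^2=z(t)$ with $|t|<\alpha^{-1/2}$. By the Woodbury formula, the resolvent of $\begin{pmatrix}0&W\\W^T&0\end{pmatrix}$ at $s$, compressed to the vectors $u_k^*,u_k'^*$, converges to the direct sum over $k$ of

$$\frac t{1-\alpha\theta_kt}\begin{pmatrix}s/(1+t)&\sqrt{\alpha\theta_k}\\ \sqrt{\alpha\theta_k}&s/(1+\alpha t)\end{pmatrix}. \tag{A.2}$$

The residues give, for $k,l\le P$,

$$u_k\cdot u_l^*\to\delta_{kl}\sqrt{\omega_k},\qquad u_k'\cdot u_l'^*\to\delta_{kl}\sqrt{\omega_k'},$$

$$\omega_k=\frac{(\alpha\theta_k^2-1)_+}{\theta_k(1+\alpha\theta_k)}=(x+2\lambda_k)_+q+O(q^2),\qquad \omega_k'=\beta^2\omega_k+O(q^2). \tag{A.3}$$

If some $\theta_k$ coincide, we first rotate the corresponding singular vectors. This changes $W$ by a vanishing amount.

On the bulk, $|t|=\alpha^{-1/2}$. Near the edge, $s_e-s\asymp(\arg t)^2$ and $|1-\alpha\theta_kt|\ge c|\arg t|$. The spectral densities in (A.2) are thus at most $C(s_e-s)^{-1/2}$ there. Hence, for $q^2\le\tau\le1$,

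$$\sum_{j>P}\frac{(u_j\cdot u_l^*)^2+(u_j'\cdot u_l'^*)^2}{(s_e-s_j)_++\tau^2}\le\frac C\tau. \tag{A.4}$$

## Appendix B. Entropy of binary weights

Let $v=(Q^{-1/2}y^*,\mathsf z)\in\mathbb R^{2P}$, where $y^*$ is a teacher row and $\mathsf z$ is an independent standard Gaussian vector. For a $P\times2P$ matrix $H$ and a symmetric matrix $J$ with zero diagonal, define

$$\Psi(H,J)=\mathbb E_v\ln\mathsf E_ye^{y^THv+y^TJy/2},\qquad \mathcal I(K,X)=\sup_{H,J}\{\langle H,K\rangle+\tfrac12\langle J,X\rangle-\Psi(H,J)\}.$$

We denote the first $P\times P$ block of $K$ by $TQ^{-1/2}$, and put $\Gamma=KK^T$, $B=\Gamma-X$ and $V=I-B$.

**Lemma 1.** *If $q,|T|,|\Gamma|,|X|\le\rho$ and $\rho$ is small, then*

$$-\mathcal I=\tfrac12\ln\det V+\tfrac16\|T\|_4^4+\tfrac1{12}\|X\|_4^4-\tfrac1{12}\|\Gamma\|_4^4+O(\rho^5).$$

*The supremum is attained with $H=O(\sqrt\rho)$ and $J=O(\rho)$. The corresponding tilted law of $y$ given $v$ satisfies $\mathbb Eyv^T=K$, $\mathbb Eyy^T=I+X$, and $\mathbb E[y|v]=Kv+O(\rho^{3/2})$ in $L^2$.*

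*Proof.* Let $\phi_V$ be the centered Gaussian density with covariance $V$. Put $\mathsf m=Kv$ and

$$\mathcal R=\mathsf E_y\big[\phi_V(y-\mathsf m)/\phi_I(y)\big].$$

For the trial values $H_0=V^{-1}K$ and $J_0=-(V^{-1})^\circ$, expanding the square gives

$$\Psi(H_0,J_0)-\langle H_0,K\rangle-\tfrac12\langle J_0,X\rangle=\tfrac12\ln\det V+\mathbb E\ln\mathcal R. \tag{B.1}$$

Write $e^{-s^2/2}\cosh s=\sum_jc_js^j=1-s^4/12+\cdots$. Define Wick products by ${:}e^{s\cdot\mathsf m}{:}=e^{s\cdot\mathsf m-s^TBs/2}$. For a polynomial $F$, the average $\mathsf E_yF$ equals the Gaussian average of $F\prod_\mu\sum_jc_j\mathrm{He}_j(y_\mu)$, where $\mathrm{He}_j$ are the Hermite polynomials.

Apply this to the Taylor coefficients of $\phi_V(y-\mathsf m)/\phi_I(y)$ in $(\mathsf m,B)$. It shows that $\mathcal R$ has the Taylor series

$$\sum_{j_1,\dots,j_P}{:}\prod_\mu c_{j_\mu}\mathsf m_\mu^{j_\mu}{:}\ =1+R_4+R_6+R_8+\cdots,$$

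where $R_j$ collects the terms of total degree $j$ and has order $\rho^{j/2}$. In particular, $R_4=-\frac1{12}\sum_\mu{:}\mathsf m_\mu^4{:}$. The derivatives of $\ln\mathcal R$ grow at most polynomially in $\mathsf m$, so the Taylor remainders can be averaged.

The cumulant expansion of $\mathsf m$ gives, coefficient by coefficient in $s$,

$$\ln\mathbb E\,{:}e^{s\cdot\mathsf m}{:}=\tfrac12s^TXs-\tfrac1{12}\sum_\nu(T^Ts)_\nu^4+O(\rho^5).$$

Since $X$ has zero diagonal, we obtain, up to $O(\rho^5)$,

$$\mathbb ER_4=\tfrac16\|T\|_4^4,\qquad \mathbb ER_6=0,\qquad \mathbb ER_8=\tfrac1{12}\|X\|_4^4,\qquad \mathbb ER_4^2=\tfrac16\|\Gamma\|_4^4 .$$

This evaluates $\mathbb E\ln\mathcal R=\mathbb E(R_4+R_6+R_8-\frac12R_4^2)+O(\rho^5)$.

Under the trial tilt, $y$ has conditional mean $\mathsf m+V\nabla\ln\mathcal R$ and conditional covariance $V+V(\nabla^2\ln\mathcal R)V$. Moreover, $\mathbb E[\nabla R_4\,v^T]$ and $\mathbb E\nabla^2(R_4+R_6)$ are $O(\rho^3)$. The trial values therefore solve the stationarity equations up to $O(\rho^{5/2})$.

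The function $\Psi$ is convex, and strongly convex near the origin. So the maximizer lies within $O(\rho^{5/2})$ of $(H_0,J_0)$, and its value differs by $O(\rho^5)$. ∎

The same lemma holds for the hidden layer, with the law of a row of $h^*$ in place of that of $y^*$.

## Appendix C. Expansion of the mean-field functional

Let $E\subset\mathbb R^N$ and $E'\subset\mathbb R^M$ be subspaces containing the columns of $\xi^*$ and $h^*$, with orthogonal projections $\Pi$ and $\Pi'$. To a configuration $(\xi,h)$ we attach

$$m=\frac{\Pi\xi}{\sqrt N},\qquad m'=\frac{\Pi'h}{\beta\sqrt M},\qquad T'=\frac{h^Th^*}{\beta^2M},\qquad X'=\frac{h^Th/M-I}{\beta^2}.$$

Put $\Gamma=m^Tm$ and $\Gamma'=m'^Tm'$. As before, $B=\Gamma-X$ and $V=I-B$. Similarly, $B'=\Gamma'-X'$ and $V'=I-\beta^2B'$. The matrices $V$ and $V'$ are the normalized Gram matrices of the components orthogonal to $E$ and $E'$.

We can write $\sqrt N\,m=\mathsf vK^T$ with $\mathsf v=(\xi^*Q^{-1/2},\mathsf Z)$. Here $\mathsf Z$ has $P$ orthogonal columns of length $\sqrt N$, which lie in $E$ and are orthogonal to $\xi^*$. This defines $\mathcal I=\mathcal I(K,X)$. The hidden entropy $\mathcal I'$ is defined in the same way, from $\beta^2(T',\Gamma',X')$. The mean-field functional is

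$$\Phi=\sqrt{\bar\alpha}\operatorname{tr}m^TWm'+\frac{\alpha\beta^2}2\operatorname{tr}(VV'-I)-\alpha\zeta(X)-\mathcal I-\alpha\mathcal I'.$$

Let $\Phi_0$ be the same expression with $-\mathcal I$ and $-\mathcal I'$ replaced by $\frac12\ln\det V$ and $\frac12\ln\det V'$. With $\ell=1+\alpha\beta^2$ and $\ell'=\bar\alpha+\alpha\beta^2$, expanding the logarithms gives

$$\Phi_0=\mathcal Q-\frac{\bar\alpha}4|B-B'|^2+\frac{\bar\alpha-1}4|B|^2-\sum_{n\ge3}\frac{\operatorname{tr}(B^n+\bar\alpha\beta^{2n-4}B'^n)}{2n}-\alpha\zeta(X), \tag{C.1}$$

$$\mathcal Q=\sqrt{\bar\alpha}\operatorname{tr}m^TWm'-\tfrac\ell2|m|^2-\tfrac{\ell'}2|m'|^2.$$

Define $p_j,e_j\in\mathbb R^P$ by

$$p_j+e_j=m^Tu_j,\qquad p_j-e_j=\sqrt{\ell'/\ell}\;m'^Tu_j',$$

where missing singular values and vectors are taken to be zero. With $s_*^2=\ell\ell'/\bar\alpha=z(\beta^2)$,

$$\mathcal Q=\ell\sum_j\big[(s_j/s_*-1)|p_j|^2-(s_j/s_*+1)|e_j|^2\big]. \tag{C.2}$$

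Let $G=\sum_jp_jp_j^T$, with eigenvalues $\gamma_1\ge\dots\ge\gamma_P$. Put

$$|e|^2=\sum_j|e_j|^2,\qquad \mathcal D=\sum_{j>P}(s_e-s_j)_+|p_j|^2,$$

$$\rho=q+|\Gamma|+|\Gamma'|+|T|+|T'|+|X|+|X'|,\qquad \mathcal N=\rho^4+|e|^2+|X|^2+|X'|^2.$$

Finally, define $\epsilon_k\ge0$ by $\ell(\lim s_k-s_e)/s_*=\frac b2\epsilon_k^2$. By Appendix A, $\epsilon_k=(g+\lambda_kq)_++O(q^2)$.

**Lemma 2.** *There is a homogeneous quartic polynomial $\mathsf p$ in two variables, depending only on $\beta$, such that for small $\rho$*

$$\begin{aligned}\Phi={}&\frac b2\Big[\sum_{k\le P}\epsilon_k^2|p_k|^2-\frac13\operatorname{tr}\big((G-gI)^3+g^3I\big)\Big]-\frac\ell{s_*}\mathcal D-\ell\sum_j\Big(1+\frac{s_j}{s_*}\Big)|e_j|^2\\&+\operatorname{tr}\mathsf p(G,g)+\mathcal L+O(\sqrt\rho\,\mathcal N),\end{aligned}$$

*where*

$$\begin{aligned}\mathcal L={}&-\tfrac14|X|^2-\tfrac14|X'-X|^2+\tfrac12\langle G^2-2gG,\ X+\beta^2X'\rangle\\&+\tfrac16\big(\|T\|_4^4+\beta^4\|T'\|_4^4\big)-\tfrac{1+\beta^4}{12}\|G\|_4^4 .\end{aligned}$$

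*The eigenvalues of $\sqrt{\bar\alpha}\,VV'$ are*

$$1+b(g-\gamma_k)+O(\sqrt{\mathcal N}). \tag{C.3}$$

*With $T_0=\sum_{k\le P}\sqrt{(x+2\lambda_k)_+q}\;p_kf_k^T$, and for $q^2\le\tau\le1$,*

$$|T-T_0|^2+|T'-T_0|^2\le C\big(\mathcal D/\tau+\tau\gamma_1+|e|^2\big). \tag{C.4}$$

*Proof.* We have

$$\ell(s_e/s_*-1)=-\tfrac b2g^2+\text{const}\cdot g^3+O(q^4),\qquad \ell/\ell'=1-2\beta^2g+O(q^2).$$

Up to $O(\sqrt\rho\,|e|+\rho^3)$, therefore,

$$B=G-X,\qquad B'=G-X'-2\beta^2gG .$$

These identities give (C.3). Now insert them and (C.2) into (C.1).

The terms of degree three in $(G,g)$ are $-\frac b2g^2\operatorname{tr}G+\frac b2g\operatorname{tr}G^2-\frac b6\operatorname{tr}G^3$. The terms linear in $(X,X')$ are

$$-\beta^2g\langle G,X'-X\rangle-bg\langle G,X\rangle+\tfrac12\langle G^2,X+\beta^2X'\rangle.$$

The quadratic terms are $-\frac14|X'-X|^2$ and, from $\zeta$, $-\frac14|X|^2$. The remaining terms of degree four are traces of monomials in $G$ and $g$, and they define $\mathsf p$. The other products are $O(\sqrt\rho\,\mathcal N)$, by Young's inequality.

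Lemma 1 supplies $\Phi-\Phi_0$. The hidden layer enters with the factor $\alpha\beta^8=\beta^4+O(q)$.

For (C.4), expand $T=m^T\xi^*/\sqrt N$ and $T'=m'^Th^*/(\beta\sqrt M)$ in the singular bases. Use (A.3) for $j\le P$, and the Cauchy–Schwarz inequality with (A.4) for $j>P$. ∎

The function

$$\varphi_k(\gamma)=\epsilon_k^2\gamma-\tfrac13(\gamma-g)_+^3-\tfrac13g^3$$

is maximal on $[0,\infty)$ at $\gamma_k^*=(g+\epsilon_k)_+=q\gamma(\lambda_k)+O(q^2)$. Its value there is $\frac23\gamma_k^{*3}-g\gamma_k^{*2}$.

Suppose next that $G=q\mathsf G$ and $T=T'=q\mathsf T$. Then $\mathcal L$ is a strictly concave quadratic function of the zero-diagonal matrices $X$ and $X'$. It is maximal at

$$X=bq^2\mathsf D^\circ,\qquad X'=X+\beta^2q^2\mathsf D^\circ, \tag{C.5}$$

where it equals $(1+\beta^4)q^4L(U)$. We set

$$F=\frac b2\sum_k\varphi_k(\gamma_k^*)+q^4\operatorname{tr}\mathsf p\big(\gamma(A),x/2\big)+(1+\beta^4)q^4\max L .$$

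## Appendix D. Lower bound on the free energy

**Proposition 3.** $\ \frac1N\ln\Omega\ge F-o(q^4)$.

*Proof.* **Trial state.** Let $U$ maximize $L$, and put $o_k=Uf_k$ and $\gamma_k=\max(\gamma_k^*,\,g+q^{3/2})$. Using $\gamma_k$ instead of $\gamma_k^*$ lowers $\varphi_k$ by at most $q^{9/2}$.

Take unit vectors $\tilde u_k\propto(WW^T)^du_k^*$ and $\tilde u_k'\propto W^T\tilde u_k$. By (A.2), as $N\to\infty$ and then $d\to\infty$, these become orthonormal singular pairs. Their singular values are $\lim s_k$, and their overlaps are those of (A.3). Set

$$m=\sum_k\sqrt{\gamma_k}\,\tilde u_ko_k^T,\qquad m'=\sqrt{\ell/\ell'}\sum_k\sqrt{\gamma_k}\,\tilde u_k'o_k^T,$$

and choose $X,X'$ by (C.5). For $d$ large, depending on $q$, Lemma 2 gives

$$\Phi=F+o(q^4),\qquad \sqrt{\bar\alpha}\,\|V^{1/2}V'^{1/2}\|^2\le1-cq^{3/2}. \tag{D.1}$$

**Conditioning.** Let $E$ and $E'$ be spanned by the vectors obtained from the columns of $\xi^*$ and $h^*$ by at most $2d+2$ alternating applications of $W$ and $W^T$. The columns of $Wm'$ lie in $E$, and those of $W^Tm$ lie in $E'$.

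Condition on the teacher, on $W^T\Pi$ and on $W\Pi'$. These are finitely many adaptive linear observations of a Gaussian matrix. So $(I-\Pi)W(I-\Pi')$ is distributed as the same compression of an independent copy $\tilde W$ of $W_0$.

By rotation invariance, $\mathsf Z$ may be taken as part of a Haar-distributed orthogonal basis of $E\ominus\xi^*$. The rows $v_i$ of $\mathsf v$ then have the law of $v$ as their limiting empirical law. Draw the rows $\xi_i$ independently from the tilted law of Lemma 1 given $v_i$. By the law of large numbers, there is a set of tilted probability tending to one on which:

- the empirical law of $(\xi_i,v_i)$ converges, together with its second moments;
- $\Pi\xi/\sqrt N-m\to0$;
- the density with respect to the uniform measure is $e^{N\mathcal I+o(N)}$.

Do the same for $h$. Let $\pi$ be the product of the two tilted measures, conditioned on these sets. Put $\bar\xi=\xi-\sqrt Nm$ and $\bar h=h-\beta\sqrt Mm'$. On the support of $\pi$,

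$$\beta\operatorname{tr}\xi^TWh=N\sqrt{\bar\alpha}\operatorname{tr}m^TWm'+\beta\operatorname{tr}\bar\xi^T\tilde W\bar h+o(N).$$

Define

$$\Lambda(t)=\frac{t\alpha\beta^2}2\operatorname{tr}VV'-\frac1N\mathbb E\ln\int e^{\sqrt t\,\beta\operatorname{tr}\bar\xi^T\tilde W\bar h}\,d\pi .$$

By Gaussian concentration, it remains to prove that $\Lambda(1)=O(q^{17/4})$.

**Overlap under $\pi$.** For two independent replicas, let $\mathsf r=\bar\xi_{(1)}^T\bar\xi_{(2)}/N$ and $\mathsf r'=\bar h_{(1)}^T\bar h_{(2)}/M$. Fix the second replica. Then $N^{-1}\ln\int e^{N\langle S,\mathsf r\rangle}d\pi$ is asymptotically at most

$$\psi(S)=\mathbb E_{v,\tilde y}\ln\mathbb E_{y|v}\exp\big((y-Kv)^TS(\tilde y-Kv)\big),$$

where $y$ and $\tilde y$ are conditionally independent samples of the tilted law. Expand in $S$ on a fixed ball.

- The linear term is $O(q^3|S|)$, by the last assertion of Lemma 1.
- The quadratic term is $\frac12|V^{1/2}SV^{1/2}|^2+O(q^2|S|^2)$. Indeed, the conditional covariance has mean $V+O(q^3)$ and fluctuations $O(q)$.
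- The cubic term is $O(q|S|^3)$. It is a product of two conditional third moments, each of order $\sqrt q$.
- The remainder is at most $-c|S|^4$. This holds at $q=0$, where $\psi(S)=\sum_\mu\mathsf E\ln\cosh(S\tilde y)_\mu$, and the fourth derivatives converge uniformly as $q\to0$.

Since $Cq|S|^3\le c|S|^4+C'q^2|S|^2$,

$$\psi(S)\le Cq^3|S|+\tfrac12(1+Cq^2)|V^{1/2}SV^{1/2}|^2 .$$

By Chernoff's bound, the bounded variable $R=|V^{-1/2}\mathsf rV^{-1/2}|$ exceeds $r$ with probability at most

$$\exp\Big(-\frac{N(r-Cq^3)_+^2}{2(1+Cq^2)}+o(N)\Big).$$

The same holds for the hidden analogue $R'$, with $M$ in place of $N$. By (D.1), the variable $\mathcal X=\alpha\beta^2\langle\mathsf r,\mathsf r'\rangle$ satisfies $\mathcal X\le\frac12(1-cq^{3/2})(R^2+\alpha R'^2)$. Hence, with $t_0=1+c'q^{3/2}$,

$$\frac1N\ln\int e^{Nt\mathcal X}d\pi^{\otimes2}\le\frac{Cq^6}{t_0-t},\qquad 0\le t<t_0. \tag{D.2}$$

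**Interpolation.** Let $[\cdot]_t$ be the two-replica Gibbs average associated with $\Lambda(t)$. Gaussian integration by parts gives $d\Lambda/dt=\frac12\mathbb E[\mathcal X]_t$. For $u>0$, two applications of Jensen's inequality give

$$u\,\mathbb E[\mathcal X]_t\le\frac1N\mathbb E\ln[e^{Nu\mathcal X}]_t\le2\Lambda(t)+\frac1N\ln\int e^{N(t+u)\mathcal X}d\pi^{\otimes2}.$$

Choose $u=\frac67(t_0-t)$ and use (D.2). Then

$$\frac d{dt}\Big[(t_0-t)^{7/6}\Lambda\Big]\le Cq^6(t_0-t)^{-5/6}.$$

Since $\Lambda(0)=0$, we get $\Lambda(1)\le Cq^6(t_0-1)^{-7/6}=O(q^{17/4})$. ∎

## Appendix E. Upper bound on the free energy

Put $\Delta=q^{17/6}$. Round the singular values of $W$ down to multiples of $q^5$. Let $(E,E')$ be the smallest pair of subspaces with the following properties.

- They contain the columns of $\xi^*$ and $h^*$.
- They contain all singular vectors with $s_j^2>s_e^2-2\Delta$.
- They are mapped into each other by the rounded matrix and its transpose.

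The rounded matrix has boundedly many distinct singular values. So both dimensions are $O(\Delta^{3/2}N)=O(q^{17/4}N)$, by the square-root edge of the bulk. Up to an operator of norm $O(q^5)$,

$$W=\Pi W\Pi'+W_\perp,\qquad W_\perp=(I-\Pi)W(I-\Pi').$$

The construction commutes with the rotations that fix the teacher. Given its dimension, $E\ominus\xi^*$ is therefore Haar distributed, and likewise for $E'$. Also, the conditional law of $W$ given $(E,E')$ is invariant under rotations of $E^\perp$ and $E'^\perp$.

Partition the configurations into *cells* on which $X$ and $X'$ are constant and $m$ and $m'$ vary by at most $q^5$. We need $\exp\big(O(Nq^{17/4}\ln(1/q))\big)$ cells.

**Lemma 4.** *Uniformly over the cells and over $(H,J)$ in a bounded set, the fraction of the matrices $\xi$ that occur in a cell is at most*

$$\exp N\Big(\Psi(H,J)-\langle H,K\rangle-\tfrac12\langle J,X\rangle+O\big(q^{1/10}(q+|H|^2+|J|)^4\big)\Big).$$

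*Here $K$ belongs to any member of the cell. The analogous bound holds for $h$.*

*Proof.* By Chernoff's bound, it suffices to compare the empirical average of $\ln\mathsf E_ye^{y^THv_i+y^TJy/2}$ with $\Psi$, uniformly over the frames $\mathsf Z$ in $E\ominus\xi^*$.

Write this function of $u=Hv_i$ as its quadratic Taylor polynomial plus a remainder. The polynomial has the correct average, because $\mathsf v^T\mathsf v/N\to I$. The remainder is bounded by $C\min(|u|^2,|u|^4)$.

Put $\varrho=q+|H|^2+|J|$. If $\mathsf Z$ has independent Gaussian entries, Bernstein's inequality bounds the deviation by $C(\varrho^2\sqrt t+\varrho t)$, outside an event of probability $2e^{-Nt}$. The bound transfers to a Haar frame. Indeed, such a frame is the Gram–Schmidt transform of a Gaussian matrix, and given the frame, that matrix is close to it in normalized norm with probability tending to one.

Take $t=Cq^{17/4}\ln(1/q)$, and use a union bound over $q^5$-nets of the frames and of $(H,J)$. The function is Lipschitz in these variables. Since $\varrho\ge q$, the total error is $O(q^{1/10}\varrho^4)$. ∎

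**Lemma 5.** *Let $Y_k$ be the positive parts of the eigenvalues of $\sqrt{\bar\alpha}VV'-I$, and suppose that they are small. The average of $\exp(\beta\operatorname{tr}\xi^TW_\perp h)$ over the rotations of $E^\perp$ and $E'^\perp$ is at most*

$$\exp N\Big(\frac{\alpha\beta^2}2\operatorname{tr}VV'-\sum_k\varpi(Y_k)+O(q^{17/4})\Big),$$

$$\varpi(Y)=\frac{Y^3}{6b^2}\big(1-C(q+Y)\big)+c\Delta Y.$$

*Proof.* The exponent is distributed as $N\sum_k\sqrt{\alpha t_k}\,a_k^TW_\perp a_k'$. Here the $t_k$ are the eigenvalues of $\beta^2VV'$, and $(a_k)$ and $(a_k')$ are independent Haar frames. Independent uniform unit vectors are nearly orthogonal, and their Gram–Schmidt frame is independent of their inner products. So, at a cost $e^{o(N)}$, we may treat each term separately.

Choose $z>\|W_\perp\|^2$, and let $r>0$ solve $(1+r)(1+\alpha r)=tz$. For standard Gaussian vectors $\mathsf g\in E^\perp$ and $\mathsf g'\in E'^\perp$, compute the Gaussian integral

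$$\mathbb E\exp\Big(\sqrt t\,\mathsf g^TW_\perp\mathsf g'-\frac{\alpha r}2|\mathsf g|^2-\frac r2|\mathsf g'|^2\Big).$$

Restricting it to $|\mathsf g|^2\approx N$ and $|\mathsf g'|^2\approx M$ shows that the rate of one term is at most

$$\alpha r-\tfrac12\ln(1+\alpha r)-\tfrac\alpha2\ln(1+r)+\mathcal M_\perp(z)+O(q^{17/4}), \tag{E.1}$$

where $\mathcal M_\perp(z)=-\frac1{2N}\ln\det(I-W_\perp W_\perp^T/z)$. The first three terms have derivative $\alpha r/2$ with respect to $\ln(tz)$.

The matrix $W_\perp$ is a compression of $W$ with the top singular values removed. Hence, for $z\ge s_e^2$, both $\mathcal M_\perp$ and $-\partial_z\mathcal M_\perp$ are at most their Marchenko–Pastur values. At $z=z(t)$ with $t\le t_c=\alpha^{-1/2}$, these values are

$$\tfrac12\big[\ln(1+\alpha t)+\alpha\ln(1+t)-\alpha t\big]\qquad\text{and}\qquad\frac{\alpha t}{2z}.$$

Also, $\partial_z^2\mathcal M_\perp\le C\Delta^{-1/2}$ on $[s_e^2-\Delta,s_e^2]$.

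If $t\le t_c$, choose $z=z(t)$ and $r=t$. Then (E.1) is at most $\alpha t/2+O(q^{17/4})$.

If $t=t_c(1+Y)$ with $Y>0$, first choose $z=s_e^2$. Then $r/t=s_e^2/z(r)=1-O(Y^2)$, and the bound lies below $\alpha t/2$ by

$$\frac\alpha2\int_{t_c}^t\Big(1-\frac{s_e^2}{z(r)}\Big)dt=\frac{Y^3}{6b^2}\big(1+O(q+Y)\big).$$

Now lower $z$ by $\Delta$. This changes the bound by at most $-\alpha(r-t_c)\Delta/(2s_e^2)+O(\Delta^{3/2})$, which is at most $-c\Delta Y+O(q^{17/4})$. ∎

Apply Markov's inequality to the rotations, with a union bound over the cells, and choose the optimal multipliers in Lemma 4. Every cell with small $\rho$ then has a member for which the weight of the cell is at most $e^{N\bar\Phi}$, where

$$\bar\Phi=\Phi-\sum_k\varpi(Y_k)+O(q^{1/10}\rho^4). \tag{E.2}$$

## Appendix F. Proof of Theorem 1

Call a cell *relevant* if its weight is at least $e^{N(F-q^4)}$. By Proposition 3 and the bound on the number of cells, the other cells together are negligible. We locate the relevant cells in four steps.

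**Step 1: $\rho=o(1)$.** Since $\zeta\ge0$, the weight (A.1) is at most a product of $P$ one-unit partition functions. The $W_0$-average of the $\mu$th factor is $\mathsf E\,e^{N\bar\alpha T_\mu\cdot T_\mu'}$, where $T_\mu$ and $T_\mu'$ are rows of $T$ and $T'$.

For bounded $s$, we have $\mathbb E\ln\cosh(s\cdot y^*)\le\frac12|s|^2-c|s|^4+Cq$, and likewise for the hidden layer. By Chernoff's bound, the part of this average with given $(T_\mu,T_\mu')$ has rate at most $Cq-c(|T_\mu|^4+|T_\mu'|^4)$. Markov's inequality and $\zeta(X)\ge c|X|^2$ now allow us to impose

$$|T|^4+|T'|^4+|X|^2\le Cq,$$

discarding a weight of at most $e^{-Nq}$. On this set, the $W_0$-average of the full integrand has rate at most $\bar\alpha\langle T,T'\rangle+\frac{\bar\alpha}2\langle X,X'\rangle\le C\sqrt q$. The entropy cost of $X'$ is at least $c|X'|^2$. So we may also impose $|X'|^2\le C\sqrt q$. We restrict the cells to this set. Since $V\preceq I+X$ and $V'\preceq I+\beta^2X'$, the $Y_k$ are then small.

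Now consider relevant cells along a sequence $q\to0$ for which $K$ and its hidden analogue converge. In the limit, $T=X=0$ and $\mathsf m\sim\mathcal N(0,\Gamma)$. Hence $\mathbb E\mathcal R=1$ and $\mathbb E\ln\mathcal R\le0$. Lemma 4, with the multipliers of (B.1), bounds the limiting entropy by $\frac12\ln\det(I-\Gamma)$. If $I-\Gamma$ is singular, use the multipliers for $\vartheta K$ and let $\vartheta\uparrow1$. The hidden layer is treated in the same way.

By Lemma 5, the limiting rate is thus at most $\Phi_0$. Since $s_1/s_*\to1$, (C.1) and (C.2) bound it by $-\frac16\operatorname{tr}(\Gamma^3+\beta^2\Gamma'^3)$. As $F\to0$, this forces $\Gamma=\Gamma'=0$.

**Step 2: $\rho=O(q)$.** Put

$$\Sigma=q^3+\gamma_1^3+\mathcal D+|e|^2+|X|^2+|X'|^2.$$

Inequality (C.4) with $\tau=\Sigma^{1/3}$ gives $|T|+|T'|\le C\Sigma^{1/3}$. Therefore $\rho^3\le C\Sigma$. By Lemma 2 and (E.2),

$$\bar\Phi\le Cq^3-c\Sigma+C\rho^4 .$$

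Step 1 lets us absorb the last term. Since $F=O(q^3)$, relevant cells have $\Sigma=O(q^3)$.

**Step 3: the amplitudes.** Put $y_k=(g-\gamma_k)_+=O(q)$. By (C.3), $Y_k=by_k+O(\sqrt{\mathcal N})$. We have $y_k^3/\Delta=O(q^{1/6})$ and $\mathcal N\ge q^4$, so Young's inequality gives

$$\varpi(Y_k)\ge\tfrac b6y_k^3+c\Delta y_k-Cq^{1/6}\mathcal N .$$

The cubic term here cancels the part of the cubic term in Lemma 2 that comes from $\gamma_k<g$. Thus

$$\bar\Phi\le\frac b2\sum_k\varphi_k(\gamma_k)-c\Big(\mathcal K+\Delta\sum_ky_k+\mathcal D+|e|^2\Big)+\operatorname{tr}\mathsf p(G,g)+\mathcal L+Cq^{1/10}\mathcal N, \tag{F.1}$$

where, with $\epsilon_{P+1}=0$,

$$\mathcal K=\sum_k\epsilon_k^2(\gamma_k-|p_k|^2)=\sum_l(\epsilon_l^2-\epsilon_{l+1}^2)\sum_{k\le l}(\gamma_k-|p_k|^2).$$

Each inner sum is nonnegative, because $\sum_{k\le l}p_kp_k^T\preceq G$ has rank at most $l$. We also have

$$\varphi_k(\gamma_k^*)-\varphi_k(\gamma)\ge\tfrac13|\max(\gamma,g)-\gamma_k^*|^3,\qquad \mathcal L\le Cq^4-c(|X|^2+|X'|^2).$$

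Comparing (F.1) with $F-q^4$ shows that $\mathcal K$, $\mathcal D$, $\mathcal N$ and $\Delta y_k$ are $O(q^4)$. It also shows that

$$\gamma_k=q\gamma(\lambda_k)+O(q^{7/6}).$$

Taking $\tau=q^{3/2}$ in (C.4), we find that both $T$ and $T'$ equal $T_0+o(q)$.

**Step 4: the orientation.** Take relevant cells along any sequence $q\to0$. Pass to a subsequence on which $G/q\to\mathsf G$ and $p_k/\sqrt q\to\bar p_k$, and on which the $f_k$ converge to an eigenbasis of $A$.

Let $l$ be an index at which $\lim\epsilon_l/q>\lim\epsilon_{l+1}/q$. Since $\mathcal K=O(q^4)$, the matrix $\sum_{k\le l}\bar p_k\bar p_k^T\preceq\mathsf G$ has trace equal to the sum of the $l$ largest eigenvalues of $\mathsf G$. It has rank at most $l$, so it is the restriction of $\mathsf G$ to a top eigenspace.

Take differences between consecutive such indices. This gives an orthonormal eigenbasis $o_k$ of $\mathsf G$ with $\bar p_k=\sqrt{\gamma(\lambda_k)}\,o_k$ whenever $x+2\lambda_k>0$. With $U=\sum_ko_kf_k^T$, we obtain

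$$\mathsf G=U\gamma(A)U^T,\qquad T/q\to U\chi(A),\qquad T'/q\to U\chi(A).$$

By (F.1) and the maximization (C.5),

$$\bar\Phi\le F-(1+\beta^4)q^4\big(\max L-L(U)\big)-c\,|X-bq^2\mathsf D^\circ|^2+o(q^4). \tag{F.2}$$

Together with Proposition 3, this gives $N^{-1}\ln\Omega=F+o(q^4)$, and (3) follows.

Finally, let $\mathcal S$ be the set of students that violate the first assertion of the theorem. By (F.2) and compactness, there is $c_\eta>0$ such that, for small $q$, every cell that meets $\mathcal S$ has rate at most $F-2c_\eta q^4$. Hence $\Omega(\mathcal S)/\Omega\le e^{-c_\eta Nq^4}$. The set $\mathcal S$ depends only on $\xi^*$, so Appendix A transfers this exponential rate to binary data. ∎
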